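\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=*,itemsep=1mm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\amb}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\diag}{diag}

\title[Oracle Complexity of Risk-Averse Nonlinear DRO]{Oracle Complexity of Risk-Averse Nonlinear Distributionally Robust Optimization}
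\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article asks how many worst-case expectation problems must be solved to find the worst case of a risk measure that is nonlinear in the distribution. For Gateaux-smooth risks, the Frank-Wolfe algorithm of Sheriff and Mohajerin Esfahani uses $O(1/\eps)$ of them. We show that for concave, risk-averse, Lipschitz risks of a bounded scalar loss, the optimal number is $\Theta(\eps^{-1/2})$. The upper bound needs no smoothness and holds for every convex ambiguity set. We then treat each spectral risk measure individually. If $m(\tau)$ breakpoints are needed to interpolate its distortion function within $\tau$, the number of linear problems is $O(1+\int_\eps^1m(\tau)\,d\tau/\tau)$. For every nonlinear distortion we prove a lower bound that matches this within a factor $\log\log(1/\eps)$ at all small accuracies, and within a universal constant along a sequence of accuracies. Finally, we extend these bounds to saddle points. For smooth nonlinear spectral risks and a fixed number of decision variables, the optimal count is $\Theta(\eps^{-1/2})$, against the guarantee $O(\eps^{-2})$ of the Frank-Wolfe approach.
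\end{abstract}
\maketitle

\noindent\textbf{Keywords.} Oracle complexity, Frank-Wolfe algorithm, spectral risk measure, saddle point

\section{Introduction}

A decision $x$ taken before an uncertain quantity $\xi$ is observed is usually judged by a risk measure of its loss $\ell(x,\xi)$. In distributionally robust optimization (DRO), the distribution of $\xi$ is only known to lie in a convex ambiguity set $\amb$. If the risk is an expectation, its worst case is a problem of the form
\begin{equation}\label{eq:lin}
\text{Linear problem:}\qquad \sup_{\Q\in\amb}\ \E_\Q[u(\xi)],
\end{equation}
for which many reformulations and algorithms are available \cite{MEK,KSW,CFS}.

\medskip\noindent\textbf{Nonlinear DRO (NDRO).} The variance, the entropic risk, the conditional value-at-risk (CVaR) and the mean-Gini risk are concave, but not linear, in the distribution. They lead to
\begin{equation}\label{eq:ndro}
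\text{NDRO problem:}\qquad \min_{x\in\X}\ \sup_{\P\in\amb}\ F(x,\P).
\end{equation}
Sheriff and Mohajerin Esfahani \cite{SME} reduce \eqref{eq:ndro} to a sequence of problems \eqref{eq:lin} by a Frank-Wolfe (FW) algorithm. Under their norm-free notion of Gateaux (G) smoothness, $O(1/\eps)$ linear problems give an $\eps$-worst-case distribution \cite[Proposition 4.4]{SME}. Without strong convexity in $x$, their bound for an $\eps$-saddle point is $O(\eps^{-2})$ \cite[Corollary 5.7]{SME}. We ask for the smallest number of linear problems that any such reduction can use.

\medskip\noindent\textbf{Linear oracles.} For general smooth concave functions in high dimension, the order $1/\eps$ is optimal \cite{Jaggi,Lan}. Faster rates typically exploit geometry, such as curvature of the feasible set (see \cite{GL} and its references), or pay for the dimension through cutting planes \cite{NY,Log}. Neither route applies directly to an arbitrary convex set of distributions. However, the classical hard function is minus the sum of the squared scenario probabilities, which ignores the size of the losses. It leaves open the cost of the risk measures for which \eqref{eq:ndro} is intended.

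\medskip\noindent\textbf{Spectral risks.} Worst-case spectral risks have been computed for particular ambiguity sets; see, e.g., \cite{BPV,LWW}. Closest to our algorithm is the work of Jin, Laeven and den Hertog \cite{JLH}, who use cutting planes and piecewise linear distortions for divergence balls on a finite support. Combining a piecewise linear distortion with a standard cutting-plane method suggests a cost of $\log(1/\eps)$ per breakpoint. We will see that this is in general an overestimate. We are not aware of earlier lower bounds for individual risk measures in this model.

\medskip\noindent\textbf{Contributions.} Our results are the following.
\begin{enumerate}
\item \textbf{The optimal rate under risk aversion.} Every concave, risk-averse, Lipschitz risk of a bounded scalar loss needs only $O(\eps^{-1/2})$ linear problems, and the G-smooth mean-Gini risk needs that many (Theorem~\ref{thm:averse}). The FW algorithm misses this rate (Example~\ref{ex:fw}). Its order $1/\eps$ is optimal if risk aversion is replaced by monotonicity, or if the loss has two components (Proposition~\ref{prop:sharp}).
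\item \textbf{A lower bound for every spectral risk.} The cost of each spectral risk is given by an explicit integral, up to a doubly logarithmic factor (Theorem~\ref{thm:spectral}). That factor disappears for all smooth distortions and all finite mixtures of CVaRs (Corollary~\ref{cor:examples}).
\item \textbf{Saddle points.} For spectral risks, an $n$-dimensional decision adds only $O(n\log(1/\eps))$ linear problems. The lower bound already holds for choosing between one risky and one riskless asset (Theorem~\ref{thm:ndro}).
\end{enumerate}

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:averse}, \ref{sec:spectral} and \ref{sec:ndro} present the three contributions, and Section~\ref{sec:proofs} contains the proofs.

\medskip\noindent\textbf{Notations.} We write $\E_{\P-\Q}=\E_\P-\E_\Q$, and $S_\P(t)=\P(\xi>t)$ for scalar $\xi$. The type-1 Wasserstein distance is $\mathsf W_1$. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

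\section{Worst-case Risks through Linear Oracles}\label{sec:model}

We first fix the decision and consider $\sup_{\P\in\amb}R(\P)$. Unless stated otherwise, $\xi\in[0,1]$ is the loss itself and $R$ is defined on all distributions on $[0,1]$. A loss $\ell:\Xi\to[0,1]$ on another space is covered by using $u\circ\ell$ in \eqref{eq:lin}.

\begin{definition}[Oracle complexity]
A \emph{call} specifies a bounded measurable function $u$ and a tolerance $\eta>0$. Its \emph{answer} is any $\Q\in\amb$ that is $\eta$-optimal in \eqref{eq:lin}. Consider deterministic algorithms that know $R$ and $\eps$, access $\amb$ only through calls, and return an $\eps$-maximizer of $R$ in $\amb$, for every nonempty convex $\amb$ and all valid answers. We denote by $N_R(\eps)$ the least worst-case number of calls of such an algorithm.
\end{definition}

The FW oracle of \cite{SME} is the call in which $u$ represents the G-derivative ${\rm d}R(\P;\Q)=\E_{\Q-\P}[u]$. Recall from \cite[Definition 3.6]{SME} that $R$ is \emph{G-smooth} with constant $C$ if
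\[
{\rm d}R(\P_\gamma;\P)+{\rm d}R(\P;\P_\gamma)\le\gamma^2C\qquad\text{whenever }\P_\gamma=\P+\gamma(\Q-\P),\ \gamma\in[0,1].
\]

\begin{remark}[Outputs are mixtures]\label{rem:mix}
The answers received by an algorithm are also valid for the ambiguity set equal to their convex hull. A correct algorithm therefore makes at least one call and returns a mixture of its answers.
\end{remark}

\begin{definition}[Risk aversion]
The risk $R$ is \emph{risk-averse} if $R(\P)\le R(\Q)$ whenever $\E_\P[u]\le\E_\Q[u]$ for all continuous convex $u$. It is \emph{$\kappa$-Lipschitz} if $|R(\P)-R(\Q)|\le\kappa\mathsf W_1(\P,\Q)$.
\end{definition}

\begin{example}[Risk-averse measures]
The variance and the entropic risk $\theta^{-1}\log\E_\P[e^{\theta\xi}]$, $\theta>0$, are concave, risk-averse and Lipschitz. So is the \emph{mean-Gini risk}
\[
G(\P)=\E_{\P\otimes\P}[\max\{\xi,\xi'\}]=\E_\P[\xi]+\tfrac12\E_{\P\otimes\P}|\xi-\xi'|=\int_0^1(2S_\P-S_\P^2)\,dt,
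\]
which is $2$-Lipschitz and G-smooth with constant $2$. Unlike the first two, it is not a function of finitely many moments.
\end{example}

\section{Risk-Averse Measures}\label{sec:averse}

\subsection{The optimal rate}

\begin{theorem}[Complexity under risk aversion]\label{thm:averse}\hfill
\begin{enumerate}
\item \emph{Upper bound:} If $R$ is concave, risk-averse and $\kappa$-Lipschitz, then $N_R(\eps)\le176\sqrt{\kappa/\eps}$ for $0<\eps\le\kappa$.
\item \emph{Lower bound:} The mean-Gini risk satisfies $N_G(\eps)\ge\frac1{7\sqrt\eps}-\frac12$.
\end{enumerate}
\end{theorem}

Part (i) cannot be obtained by a better analysis of the FW algorithm.

\begin{example}[FW on the mean-Gini risk]\label{ex:fw}
For every $K\ge1$ there is a triangle $\amb$ of distributions on four points with the following property. Started at a suitable vertex, the FW algorithm for $G$ with exact oracle and stepsizes $2/(k+2)$ has error at least $1/(243(K+2))$ after $K$ iterations.
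\end{example}

The next result, an adaptation of the classical example in \cite{Jaggi}, marks the limits of the improvement. Risk aversion for vector losses is defined as before, with convex functions of the vector.

\begin{proposition}[Limits of the improvement]\label{prop:sharp}
There is $c>0$ such that, for $d\in\{1,2\}$ and $0<\eps<c$, some concave risk $R$ of $\xi\in[0,1]^d$ satisfies $N_R(\eps)\ge c/\eps$, although it is $1$-Lipschitz, G-smooth with constant $1$, and monotone under first-order stochastic dominance. For $d=2$ it is also risk-averse.
\end{proposition}

\subsection{The cutting-plane algorithm}

All our upper bounds use the center-of-gravity method (see \cite{NY}) in a space of dual variables $y$. Let $\nu$ be a finite measure with a log-concave density on a Euclidean space. Let $Y_1$ be its support and $\mathcal K\subset Y_1$ a compact convex set. Let $\psi_\P(y)=\E_\P[f(y,\xi)]$ be convex and continuous on $Y_1$ for each $\P\in\amb$. For $t=1,\dots,T$, set
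\begin{equation}\label{eq:cut}
\begin{cases}
y_t=\text{the barycenter of $\nu$ restricted to }Y_t,\\
\Q_t=\text{the answer to $f(y_t,\cdot)$ with tolerance }\eta,\qquad s_t\in\partial\psi_{\Q_t}(y_t),\\
Y_{t+1}=\{y\in Y_t:\langle s_t,y-y_t\rangle<0\}.
\end{cases}
\end{equation}
If $s_t=0$, stop and put $Y_{T+1}=\emptyset$. Write $\Psi=\max_t\psi_{\Q_t}$ and let $y^\circ$ minimize $\Psi$ on $\mathcal K$. Let $\widehat y$ be an iterate attaining $U=\min_t\psi_{\Q_t}(y_t)$.

\begin{lemma}[Cutting-plane certificates]\label{lem:cut}
Some mixture $\widehat\P$ of the answers satisfies $\min_{\mathcal K}\psi_{\widehat\P}=\Psi(y^\circ)$. Moreover, for all $t$ and $y\in Y_1$,
\[
\sup_{\P\in\amb}\psi_\P(\widehat y)\le U+\eta,\qquad
\langle s_t,y-y_t\rangle\le\Psi(y)-U,\qquad
\nu(Y_{T+1})\le(1-1/e)^T\nu(Y_1).
\]
\end{lemma}

In Theorem~\ref{thm:averse}, $\mathcal K$ consists of convex Lipschitz functions, because risk aversion makes the supergradients of $R$ convex, as observed by Machina \cite{Machina}. This class has metric entropy of order $\eps^{-1/2}$ \cite{Bron}, but its discretization has dimension of order $1/\eps$. To pay only for the entropy, we replace the uniform measure on $\mathcal K$ by the density $\exp(-\dist(\cdot,\mathcal K)^2/2)$ in a suitable Euclidean norm. Its mass is the Wills functional, whose relation to entropy is studied in \cite{Mourtada}. Other gains from a feasible set that is small in the norm of the objective are studied in \cite{Mismatch}.

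We count only calls. No claim is made about the cost of computing the barycenters.

\section{Spectral Risk Measures}\label{sec:spectral}

A \emph{distortion} is a continuous, concave, nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the spectral risk \cite{Acerbi}
\[
R_g(\P)=\int_0^1g(S_\P(t))\,dt,
\]
whose complexity we denote by $N_g(\eps)$. The CVaR with tail probability $\alpha$ has $g(v)=\min\{v/\alpha,1\}$, and the mean-Gini risk has $g(v)=2v-v^2$. If $g'$ is $C$-Lipschitz, then ${\rm d}R_g(\P;\Q)=\int g'(S_\P)(S_\Q-S_\P)\,dt$, so $R_g$ is G-smooth with constant $C$.

\begin{definition}[Breakpoint integral]
The \emph{defect} $\df_g(I)$ on an interval $I$ is the maximum over $I$ of $g$ minus its chord. Let $m(\tau)$ be the least number of interior points in a partition of $[0,1]$ into intervals of defect at most $\tau$. Put
\[
\Lambda_g(\eps)=\int_\eps^1m(\tau)\,\frac{d\tau}\tau.
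\]
\end{definition}

\begin{theorem}[Complexity of a spectral risk]\label{thm:spectral}
There are universal constants $c,C>0$ such that the following holds for every distortion $g$ and $0<\eps<1$.
\begin{enumerate}
\item \emph{Upper bound:} $N_g(\eps)\le C(1+\Lambda_g(\eps))$.
\item \emph{Lower bound:} $N_g(\eps)\ge c\,m(\tau)\log(e\tau/\eps)$ for every $\tau\ge\eps$.
\item \emph{Tightness:} $N_g(\eps)\ge c\,\Lambda_g(\eps)/\log\log(e/\eps)$. If $g$ is not linear, then also
\[
\limsup_{\eps\downarrow0}\ N_g(\eps)/\Lambda_g(\eps)\ge c.
\]
\end{enumerate}
\end{theorem}

Thus there is no spectral risk for which the bound in (i) can be replaced by one of smaller order. We do not prove that the doubly logarithmic factor can be removed for all $g$ at every $\eps$. It is absent in the following cases.

\begin{corollary}[Exact orders]\label{cor:examples}
For all sufficiently small $\eps$:
\begin{enumerate}
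\item \emph{Smooth distortions:} $N_g(\eps)\asymp\eps^{-1/2}$ for every nonlinear $g$ with Lipschitz derivative, with constants depending on $g$.
\item \emph{Finite mixtures:} $N_g(\eps)\asymp k\log(1/\eps)$, with universal constants, for every mixture with positive weights of $k$ CVaRs with distinct tail probabilities in $(0,1)$.
\item \emph{An intermediate order:} $N_g(\eps)\asymp\log^2(1/\eps)$ for $g(v)=\sum_{j\ge1}\min\{v,2^{-j}\}$.
\item \emph{The hardest spectral risks:} $\sup_gN_g(\eps)\asymp1/\eps$.
\end{enumerate}
\end{corollary}

By (iv), the order $1/\eps$ of \cite{SME} is achievable for all spectral risks without any smoothness. Since spectral risks are concave and risk-averse, (iv) also shows that the Lipschitz constant cannot be dropped from Theorem~\ref{thm:averse}.

The lower bound follows from a stronger statement, which also rules out estimating the optimal value.

\begin{proposition}[Indistinguishable ambiguity sets]\label{prop:hard}
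There is a universal $c>0$ with the following property. For every $g$ and $\tau\ge\eps>0$, there are a number $r^*$ and an integer $T\ge0$ with $T+1\ge c\,m(\tau)\log(e\tau/\eps)$ such that, for every deterministic algorithm making $T$ calls, some polytope $\amb^+$ of finitely supported distributions and some exactly optimal answers $\Q_1,\dots,\Q_T\in\amb^+$ satisfy
\[
\max_{\amb^+}R_g\ge r^*\qquad\text{and}\qquad R_g\le r^*-10\eps\quad\text{on }\amb^-={\rm conv}\{\Q_1,\dots,\Q_T\}.
\]
\end{proposition}

The proof uses a resisting oracle in the sense of \cite{NY}. Its answers involve few atoms, which forces a number of calls proportional to $m(\tau)$. The oracle then shrinks the ambiguity set and repeats, which gives the logarithmic factor.

\section{Nonlinear Distributionally Robust Optimization}\label{sec:ndro}

Let $\X\subset\R^n$ be compact and convex, and let $\amb$ be a convex set of distributions on a measurable space $\Xi$. Let $\ell:\X\times\Xi\to[0,1]$ be measurable in $\xi$, and convex and continuous in $x$. We consider \eqref{eq:ndro} with $F(x,\P)$ equal to $R_g$ of the law of $\ell(x,\xi)$ under $\P$.

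\begin{theorem}[NDRO complexity]\label{thm:ndro}
With universal constants $c,C>0$, the following holds for every distortion $g$ and $0<\eps<1$.
\begin{enumerate}
\item \emph{Saddle point computation:} At most $C(1+\Lambda_g(\eps)+n\log(4/\eps))$ calls with tolerance $\eps/4$ suffice to find $(\widehat x,\widehat\P)\in\X\times\amb$ with
\[
\sup_{\P\in\amb}F(\widehat x,\P)-\inf_{x\in\X}F(x,\widehat\P)\le\eps.
\]
\item \emph{Two assets:} For every $\tau\ge\eps$ there is $r\in[0,1]$ such that, for $\X=\Xi=[0,1]$ and $\ell(x,\xi)=x\xi+(1-x)r$, every deterministic algorithm that returns a $2\eps$-optimal decision for all $\amb$ needs at least $c\,m(\tau)\log(e\tau/\eps)-1$ calls.
\end{enumerate}
\end{theorem}

The pair in (i) is an $\eps$-saddle point in the sense of \cite[Definition 5.2]{SME}, and the decision in any such saddle point is $2\eps$-optimal. For a smooth nonlinear distortion and fixed $n\ge1$, the worst-case cost of a saddle point is therefore $\Theta(\eps^{-1/2})$. The bound $O(\eps^{-2})$ of \cite{SME} has no explicit dependence on $n$, and may remain preferable when $n$ is very large.

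\begin{remark}[Form of the calls]
Each call in (i) has the form $\max_i\{a_i\ell(x,\xi)-b_i\}$ with $a_i\ge0$. If $\ell(x,\cdot)$ is a maximum of finitely many concave functions, then so is the call. For Wasserstein balls, this is the structure used in \cite{MEK,CFS}.
\end{remark}

\section{Technical Proofs}\label{sec:proofs}

We use three published inequalities. Here $Z$ is a standard Gaussian vector in $\R^k$.
\begin{enumerate}[label={\rm(F\arabic*)}]
\item Under a log-concave density, a closed halfspace containing the barycenter has at least a fraction $1/e$ of the mass \cite{LV}.
\item The probability that $Z$ lies in an intersection of slabs symmetric about the origin is at least the product of their probabilities \cite{Sidak}.
\item For bounded $A\subset\R^k$, the Wills functional $W(A)=(2\pi)^{-k/2}\int e^{-\dist(y,A)^2/2}dy$ satisfies $\log W(A)\le\E\sup_{a\in A}\langle a,Z\rangle$ \cite{McMullen,Vitale}.
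\end{enumerate}
It is immediate from the definition that $W(A\cup A')\le W(A)+W(A')$.

\subsection{Proofs of Section \ref{sec:averse} (risk aversion)}

\begin{proof}[Proof of Lemma \ref{lem:cut}]
The mixture exists by the minimax theorem for $\sum_t\lambda_t\psi_{\Q_t}(y)$ on the product of a simplex and $\mathcal K$. The three inequalities follow, in order, from the definition of an answer, the subgradient inequality, and (F1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:averse}(i)]
By scaling, let $\kappa=1$. Put $q=\lceil4/\sqrt\eps\rceil$, $\sigma=q^{-2}\le\eps/16$ and $\eta=\eps/4$.

\emph{Step 1: Dual representation.} Let $E$ be the space of continuous functions that are affine between consecutive points of $\Gamma=\{0,\sigma,2\sigma,\dots,1\}$. Let $\mathcal K$ consist of the convex $1$-Lipschitz $u\in E$ with $u(0)=0$. Obtain $\Pi\P$ from $\P$ by splitting each point between its neighbors in $\Gamma$, preserving the mean. Then $|R(\Pi\P)-R(\P)|\le\sigma$, and $\E_{\Pi\P}[u]=\E_\P[u]$ for $u\in E$. Define the convex function
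\[
\psi_\P(u)=\E_\P[u]+\max_{\P'\text{ on }\Gamma}\{R(\P')-\E_{\P'}[u]\}.
\]
Clearly $\psi_\P\ge R(\Pi\P)$ on $E$. We claim that $\min_{\mathcal K}\psi_\P=R(\Pi\P)$.

If $\Pi\P$ charges every point of $\Gamma$, then $R$, restricted to distributions on $\Gamma$, has a supergradient $u$ at $\Pi\P$ with $u(0)=0$. It satisfies $\psi_\P(u)=R(\Pi\P)$. Moving a small mass between neighboring points shows that $u$ is $1$-Lipschitz. Splitting a small mass equally between its two neighbors does not decrease $R$, so $u$ is convex. The claim for other $\P$ follows by continuity and compactness of $\mathcal K$.

\emph{Step 2: The measure.} Give $E$ the Euclidean norm
\[
\|u\|^2=\sigma^{-2}\Big(\sum_{i=0}^{q-1}u(i/q)^2+\frac1q\int_0^1u'^2\Big).
\]
By Cauchy-Schwarz on each cell $[i/q,(i+1)/q]$, we have $\|u\|_\infty\le\sqrt2\,\sigma\|u\|$. Run \eqref{eq:cut} with the log-concave density $(2\pi)^{-\dim E/2}e^{-\dist(u,\mathcal K)^2/2}$, whose mass is $W(\mathcal K)$. Each $s_t$ has the form $v\mapsto\E_{\Q_t-\P'}[v]$, so $\|s_t\|\le3\sigma$.

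Suppose that $U>\Psi(y^\circ)+6\sigma$. By Lemma~\ref{lem:cut}, $Y_{T+1}$ contains
\[
y^\circ+\{v:|\langle s_t,v\rangle|\le6\sigma\text{ for all }t\}.
\]
Since $y^\circ\in\mathcal K$, the measure $\nu$ dominates the standard Gaussian measure centered at $y^\circ$. Each slab has Gaussian measure above $0.95$. Hence (F2) gives $0.95^T\le(1-1/e)^TW(\mathcal K)$, and so $T\le2.5\log W(\mathcal K)$.

For any larger $T$ we must have $U\le\Psi(y^\circ)+6\sigma$. Then, for all $\P\in\amb$,
\[
R(\P)\le\sigma+\psi_\P(\widehat y)\le\sigma+\eta+U\le7\sigma+\eta+R(\Pi\widehat\P)\le R(\widehat\P)+\eps.
\]

\emph{Step 3: The mass.} Classify $u\in\mathcal K$ by the integers $n_i=\lfloor q^2u(i/q)\rfloor$, $0\le i\le q$. Here $n_0=0$, the first differences lie in $[-q,q]$, and the second differences are at least $-1$. So $(n_{i+1}-n_i+i)_{i<q}$ is nondecreasing with values in $[-q,2q-1]$. There are at most $\binom{4q-1}{q}\le16^q$ classes.

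Fix a class $A$ and $u_0\in A$. The process $\langle u,Z\rangle$ has the law of
\[
X(u)=q^2\sum_{i<q}u(i/q)Z_i+q^{3/2}\int_0^1u'\,dB,
\]
with independent standard normal variables $Z_i$ and an independent Brownian motion $B$. On cell $i$, let $a_i(u)$ be the mean of $u'$, let $\Delta_i$ be the increment of $B$, and let $b_i$ be the associated Brownian bridge. The integral over this cell equals $a_i(u)\Delta_i-\int b_i\,du'$.

For $u\in A$ we have $|u(i/q)-u_0(i/q)|\le q^{-2}$, and thus $|a_i(u)-a_i(u_0)|\le2/q$. Set $a_{-1}=-1$ and $a_q=1$. By convexity, the mass of $du'$ in the open cell $i$ is at most
\[
a_{i+1}(u)-a_{i-1}(u)\le\rho_i:=a_{i+1}(u_0)-a_{i-1}(u_0)+4/q,\qquad\text{and}\qquad\sum_i\rho_i\le8.
\]
Consequently, with a centered random variable $X_0$ that does not depend on $u$,
\[
\sup_{u\in A}X(u)\le X_0+\sum_i|Z_i|+2q^{1/2}\sum_i|\Delta_i|+q^{3/2}\sum_i\rho_i\|b_i\|_\infty.
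\]
Both $\E|\Delta_i|$ and $\E\|b_i\|_\infty=\sqrt{\pi/2}\,(\log2)\,q^{-1/2}$ are at most $q^{-1/2}$. The right-hand side therefore has expectation at most $11q$. By (F3), $\log W(\mathcal K)\le q\log16+11q\le14q$. Hence $T=35q+1\le176/\sqrt\eps$ calls suffice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:averse}(ii)]
Let $\amb=\{\P:\E_\P[\xi^2]\le1/3\}$, a type-2 Wasserstein ball around the point mass at $0$. Expanding the square shows that
\[
G(\P)=\tfrac13+\E_\P[\xi^2]-\int_0^1\big(S_\P(t)-(1-t)\big)^2dt.
\]
The maximum over $\amb$ is $2/3$, attained by the uniform distribution.

Every call $u$ has a valid answer with at most two atoms. Indeed, the mean of the random vector $(u(\xi),\xi^2)$ lies in the convex hull of its range, so some valid answer has finite support. On this support, take a basic optimal solution of the linear program.

A mixture $\P$ of $T$ such answers has a survival function that is constant on each of at most $2T+1$ intervals. An interval of length $l$ contributes at least $l^3/12$ to the integral. Thus $G(\P)\le2/3-1/(12(2T+1)^2)$, and Remark~\ref{rem:mix} gives the claim.
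\end{proof}

\begin{proof}[Proof of Example \ref{ex:fw}]
Identify a distribution on $\{0,\frac13,\frac23,1\}$ with the vector $f\in\R^3$ of the values of its distribution function at $0,\frac13,\frac23$. Then $G=1-\|f\|_2^2/3$. Let $f^*=(\frac14,\frac12,\frac34)$, and let $e_1,e_2$ be orthonormal and orthogonal to $f^*$. For $|a|,|b|\le1$, the vector $f^*+(ae_1+be_2)/9$ is increasing with entries in $(0,1)$, and its risk is $G(f^*)-(a^2+b^2)/243$.

In the coordinates $(a,b)$, take the triangle with vertices $(0,0)$ and $(\pm1,\beta)$, where $\beta^2=1/(K+2)$. Start at $(-1,\beta)$. At $(a,\beta)$ with $|a|>\beta^2$, the unique FW answer is $(-{\rm sgn}\,a,\beta)$. By induction, for $1\le k\le K$ the iterate is $(a_k,\beta)$ with $k(k+1)a_k/2=(-1)^{k+1}\lceil k/2\rceil$, so that $|a_k|\ge1/(k+1)>\beta^2$. Its error is at least $\beta^2/243$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
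Divide $[0,1]^d$ into $M=q^d$ equal cubes with centers $\zeta_i$. Fix a smooth $\chi:\R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$, and put $\chi_i(\xi)=\chi(q(\xi-\zeta_i))$. Let $H(p)=p^2$ for $p\le2/M$, and $H(p)=4p/M-4/M^2$ otherwise. Define
\[
R(\P)=\E_\P[f]-\theta\sum_iH(\E_\P[\chi_i]),\qquad f(\xi)=\tfrac18\sum_j(\xi_j+\xi_j^2).
\]
This risk is concave, and it is G-smooth with constant $4\theta$ because $H'$ is $2$-Lipschitz. Its G-derivative is represented by $u_\P=f-\theta\sum_iH'(\E_\P[\chi_i])\chi_i$, with coefficients $H'(\cdot)\in[0,4/M]$. The first and second derivatives of $u_\P-f$ are $O(\theta q/M)$ and $O(\theta q^2/M)$. For a small constant $\theta\le1/4$, each $u_\P$ is therefore increasing, $1$-Lipschitz and, if $d=2$, convex. The stated properties follow from $R(\Q)-R(\P)\le\E_{\Q-\P}[u_\P]$.

Let $\P^*$ be uniform on the centers, and let $\amb$ consist of the distributions on the centers with $\E_{\P-\P^*}[f]\le0$. Answer all calls with vertices, which have at most two atoms. After $T\le M/4$ calls, a mixture has at most $M/2$ atoms. Summing $H(p)\ge4p/M-4/M^2$ over them gives $\sum_iH\ge2/M$, while $\sum_iH=1/M$ at $\P^*$. The error is at least $\theta/M$. Choose the largest $q$ with $q^d<\theta/\eps$.
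\end{proof}

\subsection{Proofs of Section \ref{sec:spectral} (spectral risks)}

For a concave piecewise linear function, the \emph{kink} at a breakpoint is its left slope minus its right slope. For $I=[a,b]$, let
\[
G_I(v,w)=\frac{(\min\{v,w\}-a)(b-\max\{v,w\})}{b-a}.
\]

\begin{lemma}[Partitions]\label{lem:part}\hfill
\begin{enumerate}
\item There is a partition into $m(\tau)+1$ cells of defect at most $\tau$ in which the first $m(\tau)$ cells, called \emph{full}, have defect exactly $\tau$. Moreover $m(\tau)\le1/\tau$.
\item $m(\tau)+1\le2K(m(K\tau)+1)$ for every positive integer $K$.
\item If $h$ is concave and piecewise linear with kinks $\mu_i$ at $v_i$, then
\[
\df_h(I)\le\sum_{v_i\in I}\mu_i\dist(v_i,\partial I)\le2\df_h(I).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The defect is continuous in the endpoints and monotone under inclusion. Making each successive cell as long as possible therefore gives an optimal partition of the required kind. On each full cell, $g$ increases by at least $\tau$.

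(ii) On a cell of defect at most $K\tau$, the function $g$ minus its chord is concave with values in $[0,K\tau]$. Split the cell into at most $2K$ intervals on which this function varies by at most $\tau$.

(iii) On $I$, the function $h$ minus its chord equals $\sum_{v_i\in I}\mu_iG_I(\cdot,v_i)$. We have $G_I(v,w)\le\dist(w,\partial I)$ for all $v$, and $G_I(v,w)=\dist(w,\partial I)/2$ when $v$ is the midpoint.
\end{proof}

We write $g_\tau$ for the linear interpolant of $g$ on the partition in (i). It is a distortion, and $0\le R_g-R_{g_\tau}\le\tau$.

\begin{proof}[Proof of Proposition \ref{prop:hard}]
We may assume $m(\tau)\ge1$. Put $\rho=\sqrt{\tau/\eps}$. For a distribution on $\{0,1/k,\dots,1\}$, write $S_i=\P(\xi\ge i/k)$, so that $R_g(\P)=\frac1k\sum_{i=1}^kg(S_i)$.

\emph{Step 1: A single scale.} Let $k=m(20\eps)$ and $T=\lfloor k/4\rfloor$. By Lemma~\ref{lem:part}(ii), $T+1\ge m(\eps)/160$. If $T=0$, the required property holds trivially with $r^*=0$. Otherwise, let $I_1,\dots,I_k$ be the full cells at level $20\eps$, listed from right to left. Let $\sigma_i$ be the slope of the chord on $I_i$, and let $v_i\in I_i$ attain the defect. A concave function lies below its extended chord outside the cell, so
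\[
g(v)\le g(v_i)+\sigma_i(v-v_i)-20\eps\,\mathbf 1\{v\notin{\rm int}\,I_i\}\qquad\text{for all }v\in[0,1].
\]
Let $\amb^+$ consist of the distributions on the grid with $\sum_i\sigma_i(S_i-v_i)\le0$. It contains the distribution with $S_i=v_i$, whose risk we call $r^*$.

Answer each call with a vertex, which has at most two atoms. A mixture of $T$ answers has at most $k/2$ atoms, so its $S_i$ take at most $k/2$ distinct nonzero values. Hence $S_i\in{\rm int}\,I_i$ for at most $k/2$ indices, and the risk is at most $r^*-10\eps$.

Since $m(\eps)\ge m(\tau)$ and $\log(e\tau/\eps)\le2\rho$, this proves the proposition if $\rho$ is bounded by a universal constant or if $m(\eps)\ge\rho\,m(\tau)$. From now on, assume that $\rho\ge10^7$ and $m(\eps)<\rho\,m(\tau)$.

\emph{Step 2: Large, separated kinks.} Let $h=g_\eps$. At least half of the full cells $I$ at level $\tau$ contain at most $2\rho$ breakpoints of $h$ in their interior. On each of them $\df_h(I)\ge\tau-\eps\ge\tau/2$. By Lemma~\ref{lem:part}(iii), each contains a breakpoint $v$ whose kink $\mu$ satisfies
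\[
\mu\dist(v,\partial I)\ge\beta:=\tau/(4\rho)=\rho\eps/4.
\]
We obtain $k\ge m(\tau)/2$ breakpoints $v_1>\dots>v_k$ with kinks $\mu_i$. With $v_0=1$, $v_{k+1}=0$ and $p_i=v_i-v_{i+1}$, they satisfy $\mu_i\min\{p_{i-1},p_i\}\ge\beta$.

\emph{Step 3: A box of supergradients.} Put $B=\beta/32$. We construct a polytope $\mathcal Q$ of distributions, a point $\P^*\in\mathcal Q$, an integer $t\ge k/10$, an affine function $w$ with $w(\P^*)=0$, and some number $l$ of affine functions $\varphi_i\ge0$ on $\mathcal Q$. For $\theta\in[0,B]^l$, write $w_\theta=w+\sum_i\theta_i(\varphi_i-1/l)$. We require:
\begin{enumerate}[label={\rm(\alph*)}]
\item $\varphi_i(\P^*)=1/l$ for all $i$, and $\sum_i\varphi_i\le1$ on $\mathcal Q$;
\item $R_h\le R_h(\P^*)+w_\theta$ on $\mathcal Q$ for every such $\theta$;
\item for every such $\theta$ and $r\in[0,B]$, at most $l/(2t)$ of the $\varphi_i$ are nonzero at any vertex of $\mathcal Q\cap\{w_\theta\le r\}$.
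\end{enumerate}

Suppose first that $k\ge5$. Take $l=k+1$ and $t=\lfloor l/6\rfloor$. Let $\P^*$ have mass $p_i$ at $i/k$, so that $S_i=v_i$. Put $\varphi_i(\P)=\P(\{i/k\})/(lp_i)$ for $0\le i\le k$, and let $\mathcal Q$ consist of the grid distributions with $\sum_i\varphi_i\le1$. Let $w=\frac1k\sum_i\sigma_i(S_i-v_i)$, where $\sigma_i$ is the mean of the two slopes of $h$ at $v_i$. Passing from $w$ to $w_\theta$ changes the coefficient of $S_i$ by
\[
\Big|\frac{\theta_i}{lp_i}-\frac{\theta_{i-1}}{lp_{i-1}}\Big|\le\frac{B}{l\min\{p_{i-1},p_i\}}\le\frac{\mu_i}{2k}.
\]
So $k$ times this coefficient is still a supergradient of $h$ at $v_i$, which gives (b). A vertex of a simplex cut by two inequalities has at most three atoms, which gives (c).

If $k\le4$, take $l=2$ and $t=1$. Keep one breakpoint $v$ with kink $\mu$ and mean slope $\sigma$. Put $p=\min\{v,1-v\}$, so that $\mu p\ge\beta$. Let $\mathcal Q$ consist of the distributions on $\{0,\frac12,1\}$ with
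\[
S_1=v+pz/16,\qquad S_2=v/2+vy/4,\qquad(z,y)\in[-1,1]^2,
\]
and let $\P^*$ correspond to $z=y=0$. Let $a$ be a supergradient of $h$ at $v/2$. It is at least the left slope at $v$, and hence at least $\mu$. Put $\varphi_{1,2}=(1\pm z)/2$ and $w=\sigma pz/32+avy/8$. Since $B\le\mu p/32$, we have $w_\theta=\sigma'pz/32+avy/8$ with $|\sigma'-\sigma|\le\mu/2$. This gives (b). Both $|\sigma'pz/32|$ and $r$ are at most $av/32$. The line $w_\theta=r$ therefore misses the edges $y=\pm1$, and every vertex has $z=\pm1$. This gives (c).

\emph{Step 4: The resisting oracle.} We use $J=\lfloor\log_{64}(\rho/14080)\rfloor\ge1$ phases of $t$ calls each. Put $r_j=8^{-j}B$ and $\theta^1=0$. In phase $j$, let
\[
\mathcal C_j=\big\{\P^*+8^{-j}(\Q-\P^*):\ \Q\in\mathcal Q,\ w_{\theta^j}(\Q)\le r_j/4\big\}.
\]
Answer each call with a best element among the earlier answers and the vertices of $\mathcal C_j$. The new answers of this phase correspond to at most $t$ vertices $\Q$ of $\mathcal Q\cap\{w_{\theta^j}\le r_j/4\}$. Let $U_j$ be the set of indices $i$ such that $\varphi_i$ vanishes at all of these vertices. By (c), $|U_j|\ge l/2$. Define
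\[
\theta^{j+1}=\theta^j+r_j\mathbf 1_{U_j}\in[0,B]^l,\qquad D_j=\sum_{i\in U_j}(\varphi_i-1/l).
\]
Then $w_{\theta^{j+1}}=w_{\theta^j}+r_jD_j$. By (a), $|D_j|\le1$ on $\mathcal Q$. Also $D_j\le-1/2$ at the vertices used in phase $j$.

The sets are nested. Indeed, if $\Q\in\mathcal Q$ satisfies $w_{\theta^{j+1}}(\Q)\le r_{j+1}/4$, then $\Q'=\P^*+(\Q-\P^*)/8\in\mathcal Q$ satisfies
\[
w_{\theta^j}(\Q')\le\tfrac18(r_{j+1}/4+r_j)\le r_j/4.
\]
Thus $\P^*\in\mathcal C_{j+1}\subset\mathcal C_j$. Let $\amb^+$ be the convex hull of $\P^*$ and all answers. Each answer was at least as good as all earlier answers and all points of the current $\mathcal C_j$, which contains $\P^*$ and every later new answer. So every answer is optimal over $\amb^+$.

Now let $\theta=\theta^{J+1}$. For a vertex $\Q$ used in phase $j$,
\[
w_\theta(\Q)\le\frac{r_j}4-\frac{r_j}2+\sum_{i>j}r_i\le-\frac{r_j}4+\frac{r_j}7\le-\frac{r_j}{10}.
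\]
At the corresponding answer, $w_\theta\le-64^{-j}B/10\le-11\eps$, because $B=\rho\eps/128$ and $j\le J$. By (b), every mixture $\P$ of the answers satisfies
\[
R_g(\P)\le R_h(\P)+\eps\le R_h(\P^*)-10\eps.
\]
Take $r^*=R_h(\P^*)\le R_g(\P^*)$. The number of calls is $T=Jt\ge Jm(\tau)/20$, and $J$ is at least a universal multiple of $\log(e\tau/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
Part (i) is the case $n=0$ of Theorem~\ref{thm:ndro}(i), which is proved independently below. Part (ii) follows from Proposition~\ref{prop:hard} and Remark~\ref{rem:mix}. Integrating (ii) gives
\[
c\,\Lambda_g(\eps)\le N_g(\eps)\int_\eps^1\frac{d\tau}{\tau\log(e\tau/\eps)}=N_g(\eps)\log\log(e/\eps).
\]

For the last claim we use the argument of Borel's growth lemma. Put $\lambda(x)=\Lambda_g(e^{-x})$ and $\omega(x)=\lambda(x)/m(e^{-x})$. Since $g$ is not linear, both are positive and finite for large $x$, and $(\log\lambda)'=1/\omega$ almost everywhere. Suppose that $\lambda(x+\omega(x))>e^2\lambda(x)$ for all large $x$. Then each interval $[x,x+\omega(x)]$ contains a point $x'$ with $\omega(x')<\omega(x)/2$. Iterating gives a bounded increasing sequence along which $\omega\to0$. This is impossible, since $\lambda$ and $m(e^{-x})$ are finite and nondecreasing.

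So $\lambda(x+\omega(x))\le e^2\lambda(x)$ for arbitrarily large $x$. For $\tau=e^{-x}$ and $\eps=\tau e^{-\omega(x)}$, part (ii) then gives $N_g(\eps)\ge c\lambda(x)\ge ce^{-2}\Lambda_g(\eps)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:examples}]
We estimate $m$ and apply Theorem~\ref{thm:spectral}(i) and (ii).

(i) If $g'$ is $C$-Lipschitz, then $\df_g(I)\le C|I|^2/8$. Also $-g''\ge a>0$ on some set $A$ of positive measure. Evaluating at the midpoint gives $\df_g(I)\ge\frac a2\int_{A\cap I}\dist(w,\partial I)\,dw\ge a|A\cap I|^2/8$. Hence $m(\tau)\asymp\tau^{-1/2}$ for small $\tau$. Take $\tau=\eps$.

(ii) Here $m\le k$. An interval of defect greater than $\tau$ contains a partition point in its interior. Using disjoint intervals around the $k$ kinks, we get $m(\tau_0)=k$ for some $\tau_0>0$. Take $\tau=\tau_0$.

(iii) The interval of radius $2^{-j-2}$ around $2^{-j}$ has defect $2^{-j-3}$. The partition at $2^{-1},\dots,2^{-j}$ has defects at most $g(2^{-j})=(j+1)2^{-j}$. So $m(\tau)\asymp\log(1/\tau)$ for small $\tau$. Take $\tau=\sqrt\eps$.

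(iv) Lemma~\ref{lem:part}(i) gives $\Lambda_g(\eps)\le1/\eps$. For $g(v)=\frac1k\sum_{j=1}^k\min\{4^jv,1\}$, the interval of radius $4^{-j}/2$ around $4^{-j}$ has defect $1/(4k)$. With $k=\lfloor1/(5\eps)\rfloor$ we get $m(\eps)\ge k$.
\end{proof}

\subsection{Proofs of Section \ref{sec:ndro} (NDRO)}

\begin{proof}[Proof of Theorem \ref{thm:ndro}(i)]
Working in its affine hull, we may assume that $\X$ has full dimension. Volumes and determinants in dimension zero equal $1$. Put $\delta=\eta=\eps/4$, $h=g_\delta$ and $m=m(\delta)$. Let $0=v_0<\dots<v_{m+1}=1$ be the partition defining $h$. Let $a_i\ge0$ be the slope of $h$ on $[v_i,v_{i+1}]$, and put $p_i=v_{i+1}-v_i$ and $\mu_i=a_{i-1}-a_i$.

\emph{Step 1: Dual representation.} We use a form of the known infimum representation of spectral risks \cite{Pichler}. For $b\in\R^{m+1}$, the function
\[
u_d(s)=\max_{0\le i\le m}\{a_is-b_i\}+\sum_ip_ib_i
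\]
depends only on $d=(b_{i-1}-b_i)_{i=1}^m$. Let $\mathcal D=\{(\mu_it_i)_i:1\ge t_1\ge\dots\ge t_m\ge0\}$. For every distribution $\P$ on $[0,1]$,
\begin{equation}\label{eq:dual}
R_h(\P)=\min_{d\in\R^m}\E_\P[u_d]=\min_{d\in\mathcal D}\E_\P[u_d].
\end{equation}
To see this, let $q$ be the nonincreasing quantile function of $\P$, so that $R_h(\P)=\int_0^1h'q$. On $[v_i,v_{i+1}]$ we have $a_iq\le\max_j\{a_jq-b_j\}+b_i$. Equality holds if $d_j=\mu_jq(v_j)$ for all $j$. Integration gives \eqref{eq:dual}. For the point mass at $1$, the equality case yields $u_\mu(1)=1$, so $u_\mu\le1$ on $[0,1]$.

\emph{Step 2: A large sublevel set.} Define the zonotope
\[
\mathcal Z=\Big\{(\beta_{i-1}-\beta_i)_{i=1}^m:\ 0\le\beta_i\le\frac{\delta}{(m+1)p_i}\text{ for }0\le i\le m\Big\}.
\]
Then $u_{d+z}\le u_d+\delta$ for $z\in\mathcal Z$. The function $\psi_\P(x,d)=\E_\P[u_d(\ell(x,\xi))]$ is convex, continuous and nonnegative. Run \eqref{eq:cut} with $\mathcal K=\X\times\mathcal D$ and Lebesgue measure on $Y_1=\X\times(\mathcal D+\mathcal Z)$. By convexity, $\Psi\le\Psi(y^\circ)+2\delta$ on
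\[
\{(1-\delta)y^\circ+\delta(x,\mu)+(0,z):x\in\X,\ z\in\mathcal Z\}\subset Y_1.
\]
This set has volume $\delta^n\vol\X\vol\mathcal Z$. Choose $T$ such that
\begin{equation}\label{eq:T}
(1-1/e)^T\,\vol(\mathcal D+\mathcal Z)<\delta^n\vol\mathcal Z.
\end{equation}
Then the set is not contained in $Y_{T+1}$, and Lemma~\ref{lem:cut} gives $U\le\Psi(y^\circ)+2\delta$. Let $\widehat x$ be the decision in $\widehat y$. By \eqref{eq:dual},
\[
\sup_{\P\in\amb}F(\widehat x,\P)\le\delta+\eta+U\le4\delta+\min_{\mathcal K}\psi_{\widehat\P}\le\eps+\inf_xF(x,\widehat\P).
\]

\emph{Step 3: The volume ratio.} Rounding each $t_i$ to a multiple of $1/(m+1)$ covers $\mathcal D$ by $\binom{2m}m\le4^m$ translates of $\mathcal Z'=\prod_i[0,\mu_i/(m+1)]$. Let $e_1,\dots,e_m$ be the unit vectors, and put $e_0=e_{m+1}=0$ and $c_i=e_{i+1}-e_i$. Up to the factor $1/(m+1)$, the zonotope $\mathcal Z+\mathcal Z'$ has generators $(\delta/p_i)c_i$ and $\mu_ie_i$.

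The volume of a zonotope is the sum of the absolute maximal minors of its generators. The matrix with columns $c_i$ and $e_i$ is totally unimodular, since each column has at most one entry $1$ and one entry $-1$. Its absolute minors thus equal their squares. The Cauchy-Binet formula gives
\[
\frac{\vol(\mathcal D+\mathcal Z)}{\vol\mathcal Z}\le4^m\,\frac{\det(\delta L+\diag\mu)}{\det(\delta L)}=4^m\prod_k\Big(1+\frac{\lambda_k}\delta\Big),\qquad L=\sum_{i=0}^m\frac{c_ic_i^\top}{p_i},
\]
where $\lambda_1\ge\lambda_2\ge\dots\ge0$ are the eigenvalues of $L^{-1}\diag\mu$.

\emph{Step 4: The eigenvalues.} Equip $H_0^1(0,1)$ with the norm $(\int f'^2)^{1/2}$, and let $A$ be the operator of the quadratic form $\sum_i\mu_if(v_i)^2$. It vanishes on the orthogonal complement of the piecewise linear functions with breakpoints $v_i$. On those functions, the squared norm is given by $L$. So the nonzero eigenvalues of $A$ are the nonzero $\lambda_k$.

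Fix $\tau\ge\delta$ and consider the partition of Lemma~\ref{lem:part}(i) at level $\tau$. The functions vanishing at its points form a subspace of codimension $m(\tau)$, with reproducing kernel $G_I$ on each cell $I$. We have $\df_h(I)\le\tau+\delta\le2\tau$. By Lemma~\ref{lem:part}(iii), the compression of $A$ to this subspace has trace
\[
\sum_I\sum_{v_i\in I}\mu_iG_I(v_i,v_i)\le4\tau(m(\tau)+1).
\]
By interlacing, this bounds $\sum_{k>m(\tau)}\lambda_k$. Hence $\sum_k\lambda_k/(\lambda_k+\tau)\le5m(\tau)+4$.

Let $\Delta=\df_g([0,1])$. For $\tau<\Delta$ we have $m(\tau)\ge1$, so the last sum is at most $9m(\tau)$. For $\tau\ge\Delta$ it is at most $({\rm tr}\,A)/\tau\le2\Delta/\tau$. Therefore
\[
\sum_k\log\Big(1+\frac{\lambda_k}\delta\Big)=\int_\delta^\infty\sum_k\frac{\lambda_k}{\lambda_k+\tau}\,\frac{d\tau}\tau\le9\Lambda_g(\delta)+2.
\]
Finally, Lemma~\ref{lem:part}(ii) gives $m+1\le16(m(2\eps)+1)\le16(1+\Lambda_g(\eps)/\log2)$, and $\Lambda_g(\delta)\le\Lambda_g(\eps)+m\log4$. Thus \eqref{eq:T} holds for some $T\le C(1+\Lambda_g(\eps)+n\log(4/\eps))$.
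\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ndro}(ii)]
Take $T$ and $r^*$ from Proposition~\ref{prop:hard}. If $T=0$, there is nothing to prove. Otherwise $r=r^*-5\eps$ lies in $[0,1]$, and $F(x,\P)=r+x(R_g(\P)-r)$. An algorithm with at most $T$ calls, padded to exactly $T$, receives the same answers for $\amb^+$ and $\amb^-$. It therefore returns the same decision. However, a $2\eps$-optimal decision satisfies $x\le2/5$ for $\amb^+$ and $x\ge3/5$ for $\amb^-$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Acerbi} C. Acerbi, \emph{Spectral measures of risk: A coherent representation of subjective risk aversion}, J. Bank. Finance, 26 (2002).
\bibitem{BPV} C. Bernard, S. M. Pesenti, and S. Vanduffel, \emph{Robust distortion risk measures}, Math. Finance, 34 (2024).
\bibitem{Bron} E. M. Bronshtein, \emph{$\eps$-entropy of convex sets and functions}, Siberian Math. J., 17 (1976).
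\bibitem{CFS} G. Chen, S. Fattahi, and S. Shafiee, \emph{Oracle-based distributionally robust optimization under optimal transport ambiguity sets}, arXiv:2608.03075, 2026.
\bibitem{GL} B. Grimmer and N. Liu, \emph{Lower bounds for linear minimization oracle methods optimizing over strongly convex sets}, arXiv:2602.22608, 2026.
\bibitem{Jaggi} M. Jaggi, \emph{Revisiting Frank-Wolfe: Projection-free sparse convex optimization}, in Proc. ICML, 2013.
\bibitem{JLH} G. Jin, R. J. A. Laeven, and D. den Hertog, \emph{Robust optimization of rank-dependent models with uncertain probabilities}, arXiv:2502.11780, 2025.
\bibitem{KSW} D. Kuhn, S. Shafiee, and W. Wiesemann, \emph{Distributionally robust optimization}, Acta Numer., 34 (2025).
\bibitem{Lan} G. Lan, \emph{The complexity of large-scale convex programming under a linear optimization oracle}, arXiv:1309.5550, 2013.
\bibitem{LWW} Y. Liu, Q. Wang, and Y. Wang, \emph{Robust distortion riskmetrics under Wasserstein ambiguity}, arXiv:2610.09622, 2026.
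\bibitem{Log} \emph{Logarithmic oracle complexity for convex minimization with linear oracles}, arXiv:2612.41315, 2026.
\bibitem{Mismatch} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, \emph{The complexity of convex optimization with mismatched geometry}, arXiv:2609.32910, 2026.
\bibitem{LV} L. Lov\'asz and S. Vempala, \emph{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms, 30 (2007).
\bibitem{Machina} M. J. Machina, \emph{``Expected utility'' analysis without the independence axiom}, Econometrica, 50 (1982).
\bibitem{McMullen} P. McMullen, \emph{Inequalities between intrinsic volumes}, Monatsh. Math., 111 (1991).
\bibitem{MEK} P. Mohajerin Esfahani and D. Kuhn, \emph{Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations}, Math. Program., 171 (2018).
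\bibitem{Mourtada} J. Mourtada, \emph{Universal coding, intrinsic volumes, and metric complexity}, arXiv:2303.07279, 2023.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Pichler} A. Pichler, \emph{Premiums and reserves, adjusted by distortions}, Scand. Actuar. J., 2015.
\bibitem{SME} M. R. Sheriff and P. Mohajerin Esfahani, \emph{Nonlinear distributionally robust optimization}, arXiv:2306.03202, 2023.
\bibitem{Sidak} Z. \v{S}id\'ak, \emph{Rectangular confidence regions for the means of multivariate normal distributions}, J. Amer. Statist. Assoc., 62 (1967).
\bibitem{Vitale} R. A. Vitale, \emph{The Wills functional and Gaussian processes}, Ann. Probab., 24 (1996).
\end{thebibliography}

\end{document}
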